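# BOUNDS ON THE VARIABLES OF AN INTEGER PROGRAM OVER ALL RIGHT-HAND SIDES OF A BASIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glover showed that optimal solutions to an integer program over a group of order $D$ can be chosen, one for each right-hand side, so that the largest values of the variables sum to at most $D-1$. We show how far this extends to integer programs with $m$ equations, nonnegative variables and largest $m\times m$ minor $\Delta$, when the right-hand side varies and an optimal linear programming basis stays fixed. For fixed $m$, the worst-case sum over the nonbasic variables lies between the orders $\Delta(\log\Delta)^{\max(1,m-2)}$ and $\Delta(\log\Delta)^m$. If only $r$ prescribed basic values of the relaxation may reach 1, where $1\le r\le m-2$, the $k$th largest of the maxima has worst-case order exactly $\Delta(\log\Delta)^r/k$, for $k$ between a fixed power and a small multiple of $\Delta$. With at most $\log_2\Delta$ equations the sum can have order $\Delta^2$.

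## 1. Introduction.

Consider the problem

$$\text{(I)}\qquad \text{Minimize } cx\quad\text{subject to}\quad \sum_{j=1}^n\alpha_jx_j=\alpha_0,\quad x\ge0\text{ and integer},$$

where $c\ge0$ and the $\alpha_j$ belong to an additive group of order $D$. Glover [8, Theorem 3] deduced from the structure of his algorithm that optimal solutions for all feasible $\alpha_0$ can be chosen so that

$$\sum_j U_j\le D-1, \tag{1}$$

where $U_j$ is the largest value of $x_j$ in any of them. Thus one stock of $D-1$ units supplies every right-hand side.

Problem (I) is a relaxation of

$$\text{(II)}\qquad \text{Minimize } cx\quad\text{subject to}\quad Ax+By=b,\quad x,y\ge0\text{ and integer}.$$

Here $A$ is an integer $m\times n$ matrix with columns $a_j$, $B$ is a nonsingular integer matrix with columns $\beta_i$, and $c\ge0$ is rational. The basis $B$ is optimal for the linear relaxation whenever $B^{-1}b\ge0$. Dropping $y\ge0$ gives (I) with $D=|\det B|$. We ask what becomes of (1) when $y\ge0$ is kept.

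Let $\Delta$ be the largest absolute $m\times m$ minor of $(A\;B)$, and put $L=\log_2(2\Delta)$. For $0\le r\le m$ define

$$\mathcal B_r=\{B\lambda\in\mathbb Z^m:\ \lambda\ge0,\ \lambda_i<1\text{ for }i>r\}.$$

The set $\mathcal B_0$ has one member for each group element, while $\mathcal B_m$ consists of all integer points in the cone of $B$. For each feasible $b$, the *selected* solution is the optimal solution with lexicographically least $x$. Let $U_j(\mathcal B)$ be the largest $x_j$ in a selected solution with $b\in\mathcal B$, or 0 if there is none.

The letters $C$ and $\varepsilon$ denote positive constants that depend only on $m$ and may change from line to line. We prove the following.

(i) The sum of the $U_j(\mathcal B_0)$ is at most $C\Delta$. The $k$th largest $U_j(\mathcal B_r)$ is at most $C\Delta L^r/k$ (Theorem 3).

(ii) For $1\le r\le m-2$ and $k\le\varepsilon\Delta$, the $k$th largest $U_j(\mathcal B_r)$ can reach $\varepsilon\Delta(\log 2k)^r/k$ with all minors at most $\Delta$ (Theorem 2). So (i) has the right order when $k\ge\Delta^\delta$ for fixed $\delta>0$, and each of the $r$ logarithms is necessary.

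(iii) The sum of the $U_j(\mathcal B_m)$ is at most $C\Delta L^m$ (Theorem 4). For $m=1$ this order is attained (Theorem 1).

(iv) The sum can be at least $\Delta^2/81$ with $m\le\log_2\Delta$ (Theorem 1).

The lower bounds hold for every choice of optimal solutions.

## 2. Earlier bounds for (I) and (II).

Gomory [9] bounded $\sum x_j$ by $D-1$ for a single right-hand side of (I). The counterparts for (II) are the proximity theorems of Cook, Gerards, Schrijver and Tardos [6], Eisenbrand and Weismantel [7], and Lee, Paat, Stallknecht and Xu [15]. They give $\sum x_j\le C\Delta$, and also a bound polynomial in $m$ and nearly linear in $\Delta$. Sharp forms were obtained recently by Aliev, Averkov, Jones and Oertel [1] and by Kuhlmann and Xu [14].

These results treat one $b$ at a time. Multiplying by the number of distinct columns gives $\sum U_j\le C\Delta^2$, and we know of no better earlier bound for $m\ge2$. By (iii) the exponent of $\Delta$ is 1 for fixed $m$. By (iv), in contrast to proximity, no bound of the form $m^{O(1)}\Delta^{2-\delta}$ holds.

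For one equation, it is known that many distinct cheap items limit the use of expensive ones. Chan and He [3] prove this for the unbounded knapsack problem with all capacities. Related results for bounded knapsacks appear in [2], [4], [11] and [12]. In particular, He and Xu [11] confine the changes from the greedy solution to a nearly linear number of items. We borrow this principle, and regard the case $m=1$ of our upper bounds as close to that work. Chen, Mao and Zhang [5] use the lattice generated by cheap columns in an algorithm for several equations and a given $b$. Our use of the Steinitz lemma follows [7], with the norm of [15].

## 3. Two simple examples.

All our examples use a standard lexicographic choice of costs. Certain columns of $A$, called *main* columns, are listed in order. Each has a *test solution* that uses no later main column. The other columns of $A$ have cost 1. Each main column in turn receives a positive integer cost exceeding the costs of all earlier test solutions. Consequently, an optimal solution for the right-hand side of a test uses no later main column.

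**THEOREM 1.** (a) *For every $\Delta\ge2$ there is a problem with $m=1$ and $\sum U_j(\mathcal B_1)\ge(\Delta-1)(\ln\Delta-1)$.*

(b) *For $m\ge2$ and every integer $F\ge2^{m-1}$ there is a problem with $2F<\Delta\le9F$ in which $2^{m-1}$ variables satisfy $U_j(\mathcal B_{m-1})\ge F$.*

*Proof.* (a) Let $B=(\Delta)$, with main columns $a_j=\Delta-j$ for $1\le j<\Delta$. The $j$th test uses $t=\lfloor(\Delta-1)/j\rfloor$ copies of $a_j$. Its right-hand side $t(\Delta-j)$ exceeds $(t-1)\Delta$, so every solution uses at least $t$ columns, counted with multiplicity. An optimal solution uses no column smaller than $\Delta-j$. Hence $x_j=t$. Now sum over $j$.

(b) Put $p=m-1$ and $B=\operatorname{diag}(1,\dots,1,2)$. The main columns are $a_j=(1,\dots,1;-2j)$ for $1\le j\le2^p$. The others are $f=(0;2F+1)$ and $d_i=(-e_i;2^i)$ for $1\le i\le p$, where $e_i$ is a unit vector.

Given $j$, write $j-1=\sum_{i\in S}2^{i-1}$ and take the test
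$$b=f+Fa_j+F\sum_{i\in S}d_i.$$
Then $b_m=1$, $b_i=0$ for $i\in S$, and the remaining entries equal $F$. By parity every solution uses $f$.

The functional $v_m+\sum_{i\in S}2^iv_i$ equals 1 at $b$, $2F+1$ at $f$, and $-2$ at $a_j$. It is nonnegative on all other columns available to an optimal solution. Therefore $x_j\ge F$.

The first $p$ rows are totally unimodular, and any three main columns are dependent. Expansion along the last row gives $\Delta\le6\cdot2^p+2F+1\le9F$. The minor formed by $f$ and the unit columns is $2F+1$. ∎

Taking $F=2^{m-1}$ proves (iv).

## 4. An example with many scales.

In the last example a row distinguishes two situations, according as $b_i$ is zero or large. We now make each of $r$ rows distinguish logarithmically many.

Congruences will force a debt in the last row. A main column repays it only when combined with a *partner* column, which consumes the first $r$ rows. Better partners consume more, so the orders of magnitude of $b_1,\dots,b_r$ decide which partner is affordable. The first lemma arranges the partners without losing any logarithmic factor. It interleaves binary digits and leaves gaps as in a Cantor set of positive measure.

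**LEMMA 1.** *Let $\kappa=3r+4$ and let $G\ge2\kappa$ be an integer. There are $M\ge\max\{2,(G/2\kappa)^r\}$ vectors $\xi(0),\dots,\xi(M-1)$ in $\{0,\dots,G\}^r$ such that, whenever $s'<s$, some $i$ satisfies*
$$2^{\xi_i(s)-\xi_i(s')}\ge32r(s-s').$$

*Proof.* Take the largest $p$ with $\kappa2^p\le G$, and let $M=2^{pr}$. Write $s=\sum_{u<p}\sum_{i=1}^r\epsilon_{ui}2^{ur+i-1}$ in binary, and put
$$\xi_i(s)=\sum_{u<p}\epsilon_{ui}(\kappa2^u-r).$$
Suppose the highest digit at which $s$ and $s'$ differ is $(u,i)$. Then $s-s'<2^{(u+1)r}$, whereas
$$\xi_i(s)-\xi_i(s')\ge\kappa2^u-r-\sum_{v<u}(\kappa2^v-r)=(u+1)r+r+4.$$
Since $2^{r+4}\ge32r$, the result follows. ∎

**THEOREM 2.** *Let $1\le r\le m-2$, and let $k,\Delta_0$ be positive integers with $k\le\varepsilon\Delta_0$. There is a problem (II) with $m$ equations and $\Delta\le\Delta_0$ in which $k$ variables satisfy*
$$U_j(\mathcal B_r)\ge\varepsilon\Delta_0(\log2k)^r/k.$$

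*Proof.* We may take $m=r+2$, since further rows can be added with a unit basis column and zero right-hand side. Let $G$ be large and $q\ge2$ an integer. Take $M$ and $\xi$ from Lemma 1, and put
$$R=2^G,\qquad Y=2R,\qquad H=4MY.$$

*The columns.* For $0\le s<M$, let $\mu_s=\min_i\xi_i(s)$ and define
$$w_s=2^{\mu_s+1}-1,\qquad \tau_{si}=2^{G+\mu_s-\xi_i(s)},\qquad X_{si}=\tau_{si}/w_s .$$
Then $w_s$ is odd and less than $Y$. The $\tau_{si}$ are integers at most $R$, with equality at some index $i(s)$. Also $2^{G-\xi_i(s)-1}<X_{si}\le2^{G-\xi_i(s)}$. Hence $X_{si}>1/2$, and
$$\max_i X_{s'i}/X_{si}>16r(s-s')\qquad(s'<s). \tag{2}$$

Let $B=\operatorname{diag}(1,\dots,1,Y,qH)$. The columns of $A$ are
$$f=(0;\,0;\,qH+1),\qquad p_s=(\tau_s;\,-w_s;\,qsw_s),$$
together with the main columns
$$a=(z;\,u;\,-q(su+g)).$$
Here $0\le s<M$, and the integers $z_i,u,g$ range over
$$0\le z_i<R,\quad 2Y\le u<3Y,\quad Y\le g<2Y,\quad \gcd(g,\;w_sz_{i(s)}+Ru)=1.$$

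Put $n_0=MY^2R^r$. A prime $\ell<2Y$ violates the last condition for a fraction at most $(1/\ell+1/Y)^2$ of the choices, and larger primes never do. Since $\sum_\ell\ell^{-2}<0.46$, there are at least $n_0/2$ main columns when $G$ is large. Bounding the entries row by row gives
$$\Delta\le m!\,R^r\cdot3Y\cdot5qMY=15\,m!\,qn_0. \tag{3}$$

*Their order.* Attach to a main column the quantities
$$\pi=\frac{w_sz+u\tau_s}{g}\in\mathbb Q^r,\qquad \theta=\frac{g}{u+r^{-1}\sum_i z_i/X_{si}}\in(1/4,1).$$
For fixed $s$, the vector $\pi$ determines the column. Indeed, its component $i(s)$ is a fraction in lowest terms, which gives $g$ and $w_sz_{i(s)}+Ru$. Reduction modulo $R$ gives $z_{i(s)}$, hence $u$, and then the rest of $z$. Order the main columns by increasing $s$, then by increasing $\theta$, then lexicographically by $\pi$.

*The tests.* For a main column $a$, set
$$t=\left\lfloor\frac{(q-1)H-MY}{g}\right\rfloor,\qquad \nu=\left\lfloor\frac{tu}{w_s}\right\rfloor,\qquad b=(q-1)f+ta+\nu p_s .$$
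Then $t\ge2(q-1)M-M/2-1\ge qM/2$. The first $r$ entries of $b$ are nonnegative, and $b_{r+1}=tu-\nu w_s$ lies in $[0,Y)$. Finally,
$$b_{r+2}=q\big[(q-1)H-tg-sb_{r+1}\big]+q-1,$$
where the bracket lies between 0 and $MY+2Y<H$. Thus $b\in\mathcal B_r$.

*Optimality.* Using the $s$ and $\theta$ of $a$, define
$$\varphi(v)=\frac\theta r\sum_{i=1}^r\frac{v_i}{X_{si}}+(s+\theta)v_{r+1}+\frac{v_{r+2}}q .$$
This is positive on $f$ and on the columns of $B$. On the partners,
$$\frac{\varphi(p_{s'})}{w_{s'}}=\frac\theta r\sum_i\frac{X_{s'i}}{X_{si}}+s'-s-\theta .$$
This is zero for $s'=s$ and positive for $s'>s$. For $s'<s$ it is positive by (2), because its first term exceeds $4(s-s')$.

On a main column with $s'<s$ we have $\varphi\ge u'-g'>0$. On one with $s'=s$ we have $\varphi=g'(\theta/\theta'-1)$. So $\varphi$ is nonnegative on every column available to an optimal solution, and $\varphi(b)=(q-1)\varphi(f)$.

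The last row, read modulo $q$, forces at least $q-1$ copies of $f$. An optimal solution therefore has exactly $q-1$ copies. Its other columns are $p_s$ and main columns $a'$ with $s'=s$, $\theta'=\theta$, and $\pi'$ lexicographically at most $\pi$. These sum to $ta+\nu p_s$.

The linear maps
$$v\mapsto-v_{r+2}/q-sv_{r+1},\qquad v\mapsto w_s(v_1,\dots,v_r)+v_{r+1}\tau_s$$
vanish on $p_s$ and send $a'$ to $g'$ and $g'\pi'$. Hence
$$\sum x_{a'}g'=tg,\qquad \sum x_{a'}g'\pi'=tg\pi .$$
Thus $\pi$ is a convex combination of the $\pi'$ that occur, and all of them must equal $\pi$. It follows that $x_a=t\ge qM/2$.

*The parameters.* Choose the least sufficiently large $G$ with $n_0\ge2k$. Increasing $G$ by one multiplies $n_0$ by a bounded factor, so $n_0\le Ck$. Also $\log2k\le CG$, whence $M\ge\varepsilon(\log2k)^r$. Finally take $q=\lfloor\Delta_0/(15\,m!\,n_0)\rfloor$. This is at least 2 when $k\le\varepsilon\Delta_0$, and (3) completes the proof. ∎

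Taking $k$ of order $\Delta_0$ gives a sum of order $\Delta_0(\log\Delta_0)^r$.

## 5. Theorems and proofs for the upper bound.

Write $\operatorname{cost}(x)=(cx,x_1,\dots,x_n)$, and compare costs lexicographically. Cost is linear, it is positive on each $e_j$, and selected solutions minimize it. Any nonnegative integer vector below a selected $(x,y)$ is selected for its own right-hand side. A zero column is never used, and among equal columns only the cheapest is used. We therefore assume that the $a_j$ are distinct and nonzero. The lemmas below need no other properties of cost.

Let $E$ be a submatrix of $(A\;B)$ with $|\det E|=\Delta$, and set $\|v\|=\|E^{-1}v\|_\infty$. By Cramer's rule every column has norm at most 1. For an integer $\rho$, the ball of radius $\rho$ is covered by $(2\rho+1)^m$ integer translates of $E[0,1)^m$. It therefore contains at most $(2\rho+1)^m\Delta$ integer points. In particular $n\le3^m\Delta$.

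We use two published results.

*Steinitz's lemma* [10]. In a normed space of dimension $p$, vectors of norm at most 1 with sum zero can be ordered so that all partial sums have norm at most $p$.

If the sum instead has norm at most an integer $\rho\ge1$, the bound $p+\rho$ holds. To see this, append $\rho$ equal vectors that cancel the sum, order the list, and remove them.

*Kneser's theorem* [13]. Let $S$ be a nonempty subset of a finite abelian group, and let $K$ be the stabilizer of the $h$-fold sumset $hS$. Then $|hS|\ge h|S+K|-(h-1)|K|$.

Let $\mathcal A_r$ be the set of integer vectors $b=B\lambda+\delta$ with $\lambda\ge0$, $\lambda_i=0$ for $i>r$, and $\|\delta\|\le m$. It contains $\mathcal B_r$. Put $W=4m+2$. We write $v^+$ and $v^-$ for the positive and negative parts of a vector, and $[v]$ for componentwise rounding toward zero.

**LEMMA 2.** *Let $(x,y)$ be selected for $b=B\lambda+\delta\in\mathcal A_r$, and suppose $x_j\ge t\ge1$. Then $\ell=\sum x_i\le C\Delta$. Put*
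$$\eta=\big[\lfloor\ell/W\rfloor(\lambda-y)/\ell\big].$$
*There are nonnegative integer vectors $u^1,\dots,u^W$, called blocks, such that*
$$\sum_i u^i\le x,\qquad u^i_j\ge t/W-4m-5,\qquad \|Au^i-B\eta\|\le6m+4 .$$
*Moreover $W\eta^-\le y$, every $\eta_i$ is at most $C\Delta^2$, and $\eta_i\le0$ for $i>r$.*

*Proof.* Let $v=\lambda-y$, so that $Ax-Bv=\delta$ and $v^-\le y$. List the $\ell$ columns used by $x$. Append to each a coordinate equal to 1 for a copy of $a_j$ and 0 otherwise, and subtract the mean. Steinitz's lemma, for the maximum of $\|\cdot\|$ and the absolute value of the new coordinate, gives an order whose prefixes $x^0,\dots,x^\ell$ satisfy
$$\|A(x^i-ix/\ell)\|\le2m+2,\qquad |x^i_j-ix_j/\ell|\le2m+2 .$$

The integer points $Ax^i-B[iv/\ell]$ have norm at most $4m+2$. They are distinct. For if those numbered $i<i'$ agreed, we could subtract $x^{i'}-x^i$ from $x$ and add $[i'v/\ell]-[iv/\ell]$ to $y$, obtaining a cheaper feasible solution. Hence $\ell\le C\Delta$. Cramer's rule now gives $|v_i|\le C\Delta^2$.

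Take as blocks $W$ consecutive stretches of length $\lfloor\ell/W\rfloor$. Each contains at least $x_j/W-1-(4m+4)$ copies of $a_j$. The norm of $Au^i-B\eta$ is at most $4m+4$ from the ordering, plus $m$ from rounding, plus $m$ from $\delta$. The assertions about $\eta$ hold because $W\eta$ lies componentwise between 0 and $v$. ∎

The *type* of these blocks is the list of binary lengths of $\eta_1^+,\dots,\eta_m^+$, where 0 has length zero. For $b\in\mathcal A_r$ there are at most $CL^r$ types.

In the next three lemmas, $J$ is a set of $k$ variables, and
$$\rho=2m(6m+4),\qquad d=(2m+2\rho+3)^m\Delta/k .$$
Let $\Sigma(N)$ be the set of sums of at most $N$ terms $\pm a_j$ with $j\in J$, repetitions allowed.

**LEMMA 3.** *Suppose a list of columns of $(A\;B)$ and their negatives has a sum of norm at most $\rho$. After deleting fewer than $d$ suitable terms, its sum lies in $\Sigma(4d)$.*

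*Proof.* Order the list so that its partial sums have norm at most $m+\rho$. Write $A_J=\{a_j:j\in J\}$. Choose a maximal set of integer points $z$ of norm at most $m+\rho$ whose translates $z+A_J$ are disjoint. By counting integer points, there are at most $d$ of them.

Every partial sum lies in some $z+A_J-A_J$. Color it by one such $z$. Two partial sums of the same color differ by a member of $\Sigma(4)$.

Start at the empty sum and move to the last partial sum of the same color, keeping the terms passed over. If the list is not finished, delete the next term and repeat from the partial sum that follows it. No color is used twice. So fewer than $d$ terms are deleted, and the kept terms form at most $d$ stretches, each with sum in $\Sigma(4)$. ∎

**LEMMA 4.** *There is a set $J_0\subseteq J$ of at most $m$ variables with the following property. Every $w\in\Sigma(N)$ equals $A(F^0+F^1)$ for integer vectors such that $F^0\ge0$ is supported on $J$ and has sum at most $d$, while $F^1$ is supported on $J_0$ and has entries of absolute value at most $N+d$.*

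*Proof.* Let $J_0$ index a basis of the span of $A_J$, chosen from $A_J$ with maximum volume. In this basis, every member of $A_J$ has coordinates in $[-1,1]$.

Let $\Gamma$ be the lattice generated by $A_J$ modulo the lattice generated by this basis. Complete the basis to a nonsingular matrix $E'$ using columns of $B$. Then $\Gamma$ embeds in $\mathbb Z^m/E'\mathbb Z^m$, so $|\Gamma|\le\Delta$.

At most $3^m$ members of $A_J$ lie in one class of $\Gamma$. Their classes, together with 0, thus form a generating set $S$ with $|S|\ge k/3^m$.

If $hS\ne\Gamma$, its stabilizer $K$ is a proper subgroup, so $|S+K|\ge2|K|$. Kneser's theorem then gives $\Delta>|hS|\ge h|S|/2$. But $\lfloor d\rfloor\ge2\cdot3^m\Delta/k$, so $\lfloor d\rfloor S=\Gamma$.

Choose $F^0$ to represent the class of $w$. The coordinates of $w-AF^0$ in the basis $J_0$ are integers of absolute value at most $N+d$. They form $F^1$. ∎

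The next lemma is the main step. It improves one selected solution by using pieces of the solutions for at most $m$ other right-hand sides.

**LEMMA 5.** *Suppose each $j\in J$ has a selected solution as in Lemma 2 with $x_j\ge t$, and that the resulting blocks all have the same type. Then $kt\le C\Delta$.*

*Proof.* Put $s=t/W-4m-5$. Since $d\ge1$, it suffices to prove $s<(12m+15)d$. Assume the contrary.

Regard a block $(u,\eta)$ as a list of columns summing to $Au-B\eta$, and apply Lemma 3. For a block belonging to $j$, this produces a *trimmed* block $(\bar u,\bar\eta)$ with
$$0\le\bar u\le u,\quad \bar u_j\ge s-d,\quad -\eta^-\le\bar\eta\le\eta^+,\quad A\bar u-B\bar\eta\in\Sigma(4d).$$
Let $\gamma_j$ be the least cost among the $W$ trimmed blocks of $j$. Choose $j^*$ maximizing $\gamma_j$, and write $\gamma=\gamma_{j^*}>0$. Then
$$\operatorname{cost}(e_j)\le\gamma/(s-d)\qquad(j\in J). \tag{4}$$
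From now on $x,y,\eta$ refer to the solution belonging to $j^*$.

*What is added.* Let $(P,\zeta)$ be the sum of the cheapest trimmed blocks of the variables in $J_0$, one for each. Then
$$\operatorname{cost}(P)\le m\gamma,\qquad P_j\ge s-d\quad(j\in J_0),\qquad AP-B\zeta\in\Sigma(4md).$$
Equality of types gives $\zeta\le2m\eta^+$.

*What is removed to keep $y$ nonnegative.* Let $Q$ be the sum of the first $2m$ untrimmed blocks of $j^*$. Put $\omega=2m\eta-\zeta$, so that $\omega\ge-2m\eta^-$. Form a list from:

- the columns of $Q$;
- the negatives of the columns of $P$;
- $|\omega_i|$ copies of $-\operatorname{sign}(\omega_i)\beta_i$, for each $i$;
- at most $4md$ signed members of $A_J$ that sum to $AP-B\zeta$.

Its sum is $AQ-2mB\eta$, of norm at most $\rho$. Apply Lemma 3, and move the surviving terms of the last kind to the other side. We obtain $0\le Q'\le Q$, $0\le P'\le P$ and $\omega'\ge-2m\eta^-$ such that
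$$AQ'-AP'-B\omega'\in\Sigma(4(m+1)d),\qquad P'_j\ge s-2d\quad(j\in J_0).$$

*What is removed to save cost.* Let $(T,\psi)$ be the sum of the other $2m+2$ blocks of $j^*$, in their trimmed form. Then $\operatorname{cost}(T)\ge(2m+2)\gamma$ and $\psi\ge-(2m+2)\eta^-$. Moreover,
$$w=A(T+Q'-P')-B(\psi+\omega')\in\Sigma(12(m+1)d).$$

*The new solution.* Write $w=AF$, with $F=F^0+F^1$ as in Lemma 4, and set
$$x'=x-T-Q'+P'+F,\qquad y'=y+\psi+\omega' .$$
Then $Ax'+By'=Ax+By$ and $y'\ge y-W\eta^-\ge0$. We have $T+Q'\le x$. Negative entries of $F$ occur only on $J_0$, and have absolute value at most $(12m+13)d\le s-2d$. Hence $P'+F\ge0$, and $(x',y')$ is feasible.

The positive entries of $F$ lie on $J$ and sum to at most
$$d+m(12m+13)d\le(m+1)(s-d).$$
By (4), $\operatorname{cost}(F)\le(m+1)\gamma$. Therefore
$$\operatorname{cost}(x')-\operatorname{cost}(x)\le-(2m+2)\gamma+m\gamma+(m+1)\gamma<0,$$
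a contradiction. ∎

**THEOREM 3.** (a) *$\sum_jU_j(\mathcal B_0)\le C\Delta$.*

(b) *For $0\le r\le m$ and $t\ge1$, at most $C\Delta L^r/t$ variables satisfy $U_j(\mathcal A_r)\ge t$. Consequently $\sum_jU_j(\mathcal A_r)\le C\Delta L^{r+1}$. The same bounds hold for $\mathcal B_r$.*

*Proof.* (a) We adapt Glover's predecessor argument. For each feasible $b\in\mathcal B_0$, order the columns of the selected $(x,y)$ so that the partial sums have norm at most $2m$. Each prefix is selected for its own sum, so there are at most $(4m+1)^m\Delta$ distinct prefixes in all.

Assign to each nonzero prefix one predecessor, a prefix having one column fewer. For every $j$ and $1\le s\le U_j$, some prefix has $x_j=s$ while its predecessor has $x_j=s-1$. Distinct pairs $(j,s)$ require distinct prefixes.

(b) Apply Lemma 5 to each of the at most $CL^r$ types. Then sum over $t\le C\Delta$. ∎

## 6. Properties of optimal solutions over the whole cone.

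For $r=m$ one logarithm can be saved, which gives the correct order for a single equation.

**THEOREM 4.** *$\sum_jU_j(\mathcal B_m)\le C\Delta L^m$.*

*Proof.* Write $U_j=U_j(\mathcal B_m)$, and consider only variables with $U_j\ge1$.

First suppose $a_j$ is outside the cone of $B$. Start from a selected solution with $x_j=U_j$ and $b\in\mathcal B_m$, and remove its other columns one at a time. The right-hand side starts in the cone and ends outside it. At some stage it is therefore within distance 1 of a facet, and belongs to $\mathcal A_{m-1}$ after a permutation of the basis. Applying Theorem 3(b) to the $m$ facets bounds the contribution of these variables by $C\Delta L^m$.

Now suppose $a_j$ is in the cone. Then $te_j$ is selected for every integer $t\le U_j$. Let $\sigma(v)$ be the sum of the coordinates of $B^{-1}v$, so that $1/\Delta\le\sigma(a_j)\le m\Delta$. Divide these variables into at most $CL$ groups
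$$J_z=\{j:z\le\sigma(a_j)<2z\},\qquad z\text{ an integer power of }2.$$
We place the groups in subproblems whose largest minors sum to at most $C\Delta$.

Let $E'$ be a nonsingular matrix of $m$ columns of $(A\;B)$, and let $\chi$ be a linear functional with $|\chi|\le2z$ on those columns. Expressing any column $a^*$ in the basis $E'$ by Cramer's rule gives
$$|\chi(a^*)|\,|\det E'|\le2mz\Delta. \tag{5}$$

For $z\ge1$, take the subproblem with basis $B$ and variables $J_z$. Apply (5) with $\chi=\sigma$, choosing $a^*$ to maximize $\sigma$ over all groups. The minors are at most $2mz\Delta/\sigma(a^*)$, and these bounds sum over $z$ to at most $4m\Delta$.

For $z<1$, choose $g\in J_z$ minimizing $\operatorname{cost}(e_g)/\sigma(a_g)$, and set it aside. The variables set aside contribute at most $C\Delta L$, by Lemma 2.

For each other $j\in J_z$, let $\mu_j$ be the largest number such that $a_j-\mu_ja_g$ lies in the cone of $B$. Then $a_j$ lies in the cone of a basis $B_i$ obtained by replacing some $\beta_i$ with $a_g$, and its coefficient on $a_g$ is $\mu_j$. Assign $j$ to a subproblem with basis $B_i$, and give it the reduced cost
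$$\operatorname{cost}(e_j)-\mu_j\operatorname{cost}(e_g).$$
This is nonnegative because $\mu_j\sigma(a_g)\le\sigma(a_j)$, and it is nonzero because $j\ne g$. For a given right-hand side the objective has changed only by a constant, so $te_j$ is still cheapest.

Apply (5) with $\chi(v)=(B^{-1}v)_i$ and $a^*=\beta_i$. The minors of this subproblem are at most $2mz\Delta$. These bounds sum over $i$ and $z<1$ to at most $C\Delta$.

Finally, consider one subproblem, with basis $B'$ and largest minor $\Delta'$. For the solution $te_j$, Lemma 2 with $\delta=0$ gives
$$\eta=\big[\lfloor t/W\rfloor (B')^{-1}a_j\big].$$
The number $\sigma(a_j)$ is the sum of the $m$ nonnegative terms $\sigma(\beta'_i)((B')^{-1}a_j)_i$. One of these lies in $[z/m,2z)$. For fixed $t$, the corresponding $\eta_i$ has at most $C$ possible binary lengths. Hence at most $CL^{m-1}$ types occur.

By Lemma 5, at most $C\Delta'L^{m-1}/t$ variables of the subproblem have $U_j\ge t$. Summing over $t\le C\Delta$ and over the subproblems proves the theorem. ∎

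## 7. Limits of the results.

The basis must be held fixed. Take the columns $(1,2j)$ with costs $j^2$, for $0\le j\le F$, and the column $(0,-2F-1)$ with cost 1. Then $\Delta=2F+1$. For $2\le j\le F$ let $b=(F,\,2F(j-1)-1)$. The linear relaxation uses only the columns numbered $j-2$ and $j-1$. Parity and strict convexity force the integer optimum to use the last column once and column $j$ exactly $F$ times. So if the basis may change with $b$, the largest nonbasic values can sum to order $\Delta^2$ with only two equations.

Two gaps remain. First, Theorems 2 and 3 match for the $k$th largest bound when $1\le r\le m-2$ and $\Delta^\delta\le k\le\varepsilon\Delta$, but we have not determined its order for smaller $k$. Second, we have not found the exact power of the logarithm in the sum. Over $\mathcal B_r$, with $1\le r\le m-2$, it lies between $r$ and $r+1$. Over the whole cone it lies between $\max(1,m-2)$ and $m$.
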